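\documentclass[preprint,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\ball}{\overline B}
\newcommand{\Hn}{\mathcal{H}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem*{Definition}{Definition}

\begin{document}
\begin{frontmatter}
\title{A dimension-free contraction theorem for strongly convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Every $r$-convex body in $\R^n$ is shown to be the image of the $n$-dimensional ball of radius $\sqrt{3/2}\,r$ under a $1$-Lipschitz map that preserves normalized volume. For bodies of circumradius $R$ the radius $\sqrt{2Rr}$ also suffices, whereas no radius below $\sqrt{Rr}$ works in all dimensions. In the plane we obtain the optimal radius $r$. Consequently, each Neumann eigenvalue of an $r$-convex body is at least $2/3$ of the corresponding eigenvalue of the ball of radius $r$, and in the plane the factor $2/3$ can be dropped.
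\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{s:intro}
Since the work of Mayer \cite{Mayer}, the theory of strong convexity has turned local conditions on a set into global comparisons with a ball. The comparisons obtained are usually inclusions. Here we prove a comparison that controls distances and volume simultaneously, with constants independent of the dimension.

Throughout, $n\ge2$, the space $\R^n$ carries the Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and $\ball(c,r)$ is the closed ball with center $c$ and radius $r$. A \textit{body} is a compact convex set with interior points.

\begin{Definition}
Let $r>0$. The \textit{lens} of radius $r$ spanned by $x,y\in\R^n$ is the intersection of all closed balls of radius $r$ that contain both points, or $\R^n$ if there are none. A body is \textit{$r$-convex} if it contains the lens of radius $r$ spanned by any two of its points.
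\end{Definition}

Let $\delta_\Omega(\eps)$ be the modulus of convexity of a body $\Omega$, that is, the least distance from $\partial\Omega$ of the midpoint of a segment of length $\eps$ in $\Omega$. Weber and Rei\ss ig, extending results of Frankowska and Olech \cite{FO} and of Balashov and Repov\v{s} \cite{BR}, proved the following \cite[Theorem 2.2, Proposition 3.3]{WR}. See \cite{NT,AF} for more recent work on these sets.

\begin{Thm}
\label{t:WR}
For a body $\Omega\subseteq\R^n$ and $r>0$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\Omega$ is $r$-convex.
\item[(ii)] $\lim_{\eps\to0}\delta_\Omega(\eps)/\eps^2\ge 1/(8r)$.
\item[(iii)] $\Omega\subseteq\ball(x-rv,r)$ for every $x\in\partial\Omega$ and every outer unit normal $v$ at $x$.
\item[(iv)] $\Omega$ is an intersection of closed balls of radius $r$.
\end{enumerate}
\end{Thm}

These conditions do not involve the dimension, and in fact they are equivalent in every Hilbert space. For strongly convex \emph{functions}, a much stronger dimension-free comparison with the model is due to Caffarelli \cite{Caf}; see \cite{KM} for a proof by the heat flow.

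\begin{Thm}
\label{t:Caf}
If $e^{-V}$ is a probability density on $\R^n$ and $V-\|\cdot\|^2/2$ is convex, then the measure $e^{-V}dx$ is the image of the standard Gaussian measure under a $1$-Lipschitz map.
\end{Thm}

Such a map transfers isoperimetric and functional inequalities and, as E.~Milman observed \cite{Mil}, lower bounds for all eigenvalues. It is natural to ask whether strongly convex \emph{sets} are related to the ball in the same way. Concentration, logarithmic Sobolev and isoperimetric inequalities of Gaussian type are known for unit balls of sufficiently convex norms \cite{GM,BL,MS}. However, a comparison with the Gaussian measure cannot capture the higher spectrum, since its $k$th eigenvalue grows like $k^{1/n}$, while that of a body grows like $k^{2/n}$. From the inclusion of a body in a ball alone, the Neumann eigenvalues of the two can be compared with a loss of order $n^2$ \cite{Fun}.

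In this paper we prove the analogue of Theorem \ref{t:Caf} for strongly convex bodies. The constant is optimal in the plane, and within a factor $\sqrt{3/2}$ of optimal in every dimension.

The proof lifts the body to a convex hypersurface in a ball of $\R^{n+1}$. We use a graph of constant slope, so that the projection back to the body changes all volumes by the same factor. In the plane the body can instead be folded isometrically, which avoids any loss. The hypersurface is then flattened by the inverse mean curvature flow, using a theorem of Lambert and Scheuer \cite{LS}.

The idea that this flow generates contractions preserving normalized area is not ours. We recall it from preprints of Aryan, Han and Zhu \cite{AHZ} on closed convex hypersurfaces of the sphere and on a conjecture from \cite{Mil}. Our folding is a polygonal relative of an embedding theorem of Koerber for positively curved discs \cite{Koe}. No result of \cite{AHZ,Koe} is used below.

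\section{The main results}
\label{s:results}
If $M$ is a compact subset of $\R^n$ or $\R^{n+1}$ with Hausdorff measure $0<\Hn(M)<\infty$, we write $m_M$ for the restriction of $\Hn$ to $M$, normalized to have mass $1$.

\begin{Definition}
Let $M'$ and $M$ be two such sets. We call $M$ a \textit{uniform contraction} of $M'$ if there is a $1$-Lipschitz map $T\colon M'\to M$ such that $m_{M'}(T^{-1}(A))=m_M(A)$ for all Borel sets $A\subseteq M$.
\end{Definition}

If $M$ is a body, such a map is surjective, because its image is compact and has full measure. A uniform contraction of a ball is also a uniform contraction of every larger ball.

\begin{Thm}
\label{t:main}
Let $\Omega\subseteq\R^n$ be an $r$-convex body of circumradius $R$, and define $L>0$ by
\begin{equation}
\label{e:L}
L^2=R^2+R\sqrt{r^2-R^2}\cdot\frac{1+\sqrt{1+4R/r}}{2}.
\end{equation}
Then $\Omega$ is a uniform contraction of $\ball(0,L)\subseteq\R^n$. Moreover, $L^2\le\min\{3r^2/2,\;2Rr\}$.
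\end{Thm}

\begin{Thm}
\label{t:plane}
Every $r$-convex body in $\R^2$ is a uniform contraction of the disc of radius $r$.
\end{Thm}

The disc itself shows that the radius in Theorem \ref{t:plane} cannot be reduced. By Theorem \ref{t:main}, the radius $r$ suffices in every dimension if $R\le r/2$. Whether it always suffices for $n\ge3$ is left open. The next result shows that \eqref{e:L} is the best dimension-free bound in terms of $R$ and $r$ up to a factor of at most $\sqrt2$. This factor tends to $1$ both as $R/r\to0$ and as $R/r\to1$.

\begin{Prop}
\label{p:lower}
Let $0<R\le r$ and $0<\rho<\sqrt{Rr}$. For all sufficiently large $n$ there is an $r$-convex body in $\R^n$ of circumradius $R$ that is not a uniform contraction of $\ball(0,\rho)$.
\end{Prop}

In particular, convexity and a bound on the circumradius do not suffice for a dimension-free result.

Let $0=\mu_0(\Omega)<\mu_1(\Omega)\le\mu_2(\Omega)\le\cdots$ be the eigenvalues of the Neumann Laplacian on $\inte\Omega$, and let $A^\eps$ be the open $\eps$-neighborhood of a set $A$.

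\begin{Cor}
\label{c:spec}
Let $\Omega\subseteq\R^n$ be an $r$-convex body. Let $B=\ball(0,L)$ with $L$ as in \eqref{e:L}, or let $n=2$ and $B=\ball(0,r)$.
\begin{enumerate}
\item[(i)] $\mu_k(\Omega)\ge\mu_k(B)$ for all $k$. Hence $\mu_k(\Omega)\ge\frac23\,\mu_k(\ball(0,r))$ for all $k$ and $n$, and $\mu_k(\Omega)\ge\mu_k(\ball(0,r))$ for all $k$ if $n=2$.
\item[(ii)] For every Borel set $A\subseteq\Omega$ there is a Borel set $E\subseteq B$ such that $m_B(E)=m_\Omega(A)$ and $m_B(E^\eps)\le m_\Omega(A^\eps)$ for all $\eps>0$.
\end{enumerate}
\end{Cor}

Both theorems rest on the following result, which requires no smoothness. We denote the closed unit ball of $\R^{n+1}$ by $\BB$ and its boundary by $\Sp$.

\begin{Prop}
\label{p:hyper}
Let $C\subsetneq\R^{n+1}$ be closed and convex. Assume that $\inte C$ meets $\BB$ and that $\lambda C\subseteq C$ for all $\lambda\ge1$. Then $\partial C\cap\BB$ is a uniform contraction of the unit ball of $\R^n$.
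\end{Prop}

\section{Preliminaries}
\label{s:prelims}
We use two standard facts from convex geometry. First, a sublinear function on $\R^{n+1}$ can be approximated, uniformly on $\BB$, by sublinear functions that are smooth away from the origin \cite[Theorem 3.4.1]{Sch}. Second, if bodies $D_j\subseteq\R^{n+1}$ converge to a body $D$ in the Hausdorff metric, then the restrictions of $\Hn$ to $\partial D_j$ converge weakly to its restriction to $\partial D$ \cite[Section 4.2]{Sch}.

Uniform contractions persist under limits in the following sense.

\begin{Lemma}
\label{l:limit}
Let $B\subseteq\R^n$ be a closed ball, and let $M$ be as at the beginning of Section \ref{s:results}. Let $T_j$ be uniformly bounded maps on $B$ whose Lipschitz constants have upper limit at most $1$. Let $w_j$ be nonnegative continuous functions that converge uniformly to $1$ on $B$. If the images of the measures $w_jm_B$ under $T_j$ converge weakly to $m_M$, then $M$ is a uniform contraction of $B$.
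\end{Lemma}
\begin{proof}
By the Arzel\`a--Ascoli theorem, a subsequence of $(T_j)$ converges uniformly to a $1$-Lipschitz map $T$. Along it, $\int(\psi\circ T_j)w_j\,dm_B\to\int\psi\circ T\,dm_B$ for every continuous $\psi$. So $T$ carries $m_B$ to $m_M$. The preimage of the complement of $M$ is a relatively open null set in $B$, and is therefore empty.
\end{proof}

Strong convexity enters the proof of Theorem \ref{t:main} through Theorem \ref{t:WR}(iii) and the next two estimates.

\begin{Lemma}
\label{l:center}
Let $\Omega\subseteq\R^n$ be a $1$-convex body whose smallest enclosing ball is $\ball(0,R)$, and put $\tau=\sqrt{1-R^2}$.
\begin{enumerate}
\item[(i)] If $\Omega\subseteq\ball(c,1)$, then $\|c\|\le\tau$.
\item[(ii)] For all $x,y\in\partial\Omega$ we have $\big|\|y\|^2-\|x\|^2\big|\le2R\tau\|y-x\|$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(i) The origin lies in the convex hull of the points of $\Omega$ of norm $R$. So one such point $z$ satisfies $\ip{z}{c}\le0$, and $1\ge\|z-c\|^2\ge R^2+\|c\|^2$.

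(ii) We may assume $\|y\|>\|x\|$. Put
\[
e=\frac{y-x}{\|y-x\|},\qquad \zeta=\frac{\|y\|^2-\|x\|^2}{2\|y-x\|}>0 .
\]
A point $z$ satisfies $\|z-y\|\le\|z-x\|$ exactly when $\ip{z}{e}\ge\zeta$, and in that case $\|z-\zeta e\|^2\le\|z\|^2-\zeta^2$. This applies to $z=y$. It also applies to $z=c:=x-v$, where $v$ is an outer unit normal at $x$, because $\|c-y\|\le1=\|c-x\|$. As $\zeta e$ is equidistant from $x$ and $y$, part (i) gives
\[
1=\|x-c\|\le\|y-\zeta e\|+\|c-\zeta e\|\le\sqrt{R^2-\zeta^2}+\sqrt{\tau^2-\zeta^2}.
\]
The right hand side is strictly decreasing in $\zeta$ and equals $R^2+\tau^2=1$ at $\zeta=R\tau$. Hence $\zeta\le R\tau$.
\end{proof}

\section{Convex hypersurfaces in the ball}
\label{s:hyper}
In this section we prove Proposition \ref{p:hyper}, first for a class of smooth hypersurfaces and then by approximation.

\begin{Definition}
A \textit{convex free boundary disc} is a smoothly embedded closed $n$-dimensional disc $M\subseteq\BB$ with boundary $M\cap\Sp$ which meets $\Sp$ orthogonally and whose second fundamental form is definite at every point.
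\end{Definition}

We choose the unit normal $N$ of such a disc so that the second fundamental form $h=\ip{dN(\cdot)}{\cdot}$ is positive definite, and write $H$ for the trace of $h$. The following is the theorem of Lambert and Scheuer \cite{LS}.

\begin{Thm}
\label{t:LS}
Let $X_0$ be a smooth embedding of the closed unit ball of $\R^n$ onto a convex free boundary disc. There are $t^*\in(0,\infty)$ and embeddings $X_t$, $0<t<t^*$, onto convex free boundary discs $M_t$, which depend smoothly on $t$, tend to $X_0$ in $C^1$ as $t\to0$, and satisfy
\[
\partial_tX_t=N/H .
\]
As $t\to t^*$, the discs $M_t$ converge in $C^1$ to a flat unit disc. That is, they have parametrizations $\Phi_t$ by the unit ball of $\R^n$ that converge in $C^1$ to an isometric embedding with flat image.
\end{Thm}

\begin{Lemma}
\label{l:smooth}
Every convex free boundary disc $M$ is a uniform contraction of the unit ball of $\R^n$.
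\end{Lemma}
\begin{proof}
Start the flow at $M$, and let $g_t$ be the metric induced by $X_t$. Then $\partial_tg_t=2h/H$. This tensor is positive definite and has trace $2$ with respect to $g_t$. Therefore $g_t\ge g_0$ and $\sqrt{\det g_t}=e^t\sqrt{\det g_0}$.

Consider the diffeomorphism $T_t=X_0\circ X_t^{-1}\circ\Phi_t$ from the unit ball onto $M$. It satisfies $\|DT_t\|\le\|D\Phi_t\|$, and its Jacobian is $e^{-t}J_t$, where $J_t$ is the Jacobian of $\Phi_t$. So $T_t$ carries the probability measure with density proportional to $J_t$ to $m_M$. As $t\to t^*$, both $\|D\Phi_t\|$ and $J_t$ tend to $1$ uniformly. Since the ball is convex, Lemma \ref{l:limit} applies.
\end{proof}

\begin{Lemma}
\label{l:approx}
Let $C$ be as in Proposition \ref{p:hyper}, and let $Q\subseteq\BB\cap\inte C$ be compact and non-empty. There is a body $D\subseteq\R^{n+1}$ such that $Q\subseteq\inte D$, $D\cap\BB\subseteq\inte C$, and $\partial D\cap\BB$ is a convex free boundary disc.
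\end{Lemma}
\begin{proof}
The compact set $Y=\BB\setminus\inte C$ contains $0$, since otherwise $C=\R^{n+1}$. For $y\in Y$ there is $a\ne0$ with $\ip{a}{y}\le b:=\inf_C\ip{a}{\cdot}$. We have $b\ge0$ because $\lambda C\subseteq C$ for $\lambda\ge1$, and $\min_Q\ip{a}{\cdot}>b$ because $Q\subseteq\inte C$. After multiplying $a$ by a positive number, we thus have $\ip{a}{y}<1<\min_Q\ip{a}{\cdot}$.

By compactness there are finitely many such vectors $a_i$ for which the sublinear function $\phi=\max_i\ip{-a_i}{\cdot}$ satisfies
\[
\phi<-1\text{ on }Q,\qquad\phi>-1\text{ on }Y .
\]
Replace $\phi$ by a sublinear function that is smooth away from $0$ and satisfies the same inequalities. For a sufficiently large integer $k\ge2$, the convex function
\[
G(x)=\phi(x)+1+\frac{\|x\|^k}{k-1}
\]
is negative on $Q$ and positive on $Y$. So the body $D=\{G\le0\}$ satisfies the two inclusions, and $0\notin D$. The Hessian of $G$ is positive definite away from $0$. Hence $\partial D$ is smooth and positively curved, and its Gauss map $N$ is a diffeomorphism onto $\Sp$.

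By Euler's identity, every $x\in\partial D$ satisfies
\[
\ip{x}{\nabla G(x)}=\phi(x)+\frac{k\|x\|^k}{k-1}=\|x\|^k-1 .
\]
Thus $M=\partial D\cap\BB$ is the part of $\partial D$ on which $\ip{x}{N(x)}\le0$, and equality holds exactly on $\Sp$. In particular, $M$ meets $\Sp$ orthogonally.

It remains to see that $M$ is a disc. We have $N(M)=\{v\in\Sp\mid h_D(v)\le0\}$, where the support function $h_D$ is smooth away from $0$. If $\ball(x_0,\eps)\subseteq D$, then $h_D(v)\ge\ip{v}{x_0}+\eps\|v\|$. So central projection maps $N(M)$ diffeomorphically onto the compact convex set $\{v\mid\ip{v}{x_0}=-1,\ h_D(v)\le0\}$. Since $0\notin D$, the function $h_D$ takes negative values on this set. The set is therefore an $n$-dimensional body with smooth boundary $\{h_D=0\}$, and so it is diffeomorphic to a closed ball.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:hyper}]
Put $M=\partial C\cap\BB$. As $0\notin\inte C$, the hypersurface $\partial C$ meets $\inte\BB$, so $0<\Hn(M)<\infty$. For large $j$, apply Lemma \ref{l:approx} to the set of points of $\BB$ at distance at least $1/j$ from the complement of $C$. This gives bodies $D_j$ and convex free boundary discs $M_j=\partial D_j\cap\BB$.

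The bodies $D_j\cap\BB$ converge to $C\cap\BB$, so their boundary measures converge weakly. The boundaries are the disjoint unions
\[
\partial(D_j\cap\BB)=M_j\cup(\Sp\cap\inte D_j),\qquad
\partial(C\cap\BB)=M\cup(\Sp\cap\inte C),
\]
and the indicator functions of $\Sp\cap\inte D_j$ converge pointwise to that of $\Sp\cap\inte C$. Subtracting the spherical parts, we find that the restrictions of $\Hn$ to $M_j$ converge weakly to its restriction to $M$. Hence $m_{M_j}\to m_M$ weakly, and Lemmas \ref{l:smooth} and \ref{l:limit} complete the proof.
\end{proof}

\section{Proof of the main results}
\label{s:proofs}
All statements are invariant under scaling, so we take $r=1$ in this section.

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $\ball(0,R)$ be the smallest ball containing $\Omega$. If $R=1$, then $\Omega=\ball(0,1)$ by Lemma \ref{l:center}(i) and Theorem \ref{t:WR}(iv), and $L=1$. So let $R<1$, and put
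\[
\tau=\sqrt{1-R^2},\qquad w=\frac{1+\sqrt{1+4R}}{2},\qquad\sigma=R\tau w,\qquad s=\frac{\sqrt\sigma}{R}.
\]
Then $w^2=w+R$ and $L^2=R^2+\sigma$. Since $w<\sqrt3$, writing $R=\cos\alpha$ and $\tau=\sin\alpha$ gives
\[
L^2\le R(R+\sqrt3\,\tau)=2R\cos(\alpha-\pi/3)=\tfrac12+\cos(2\alpha-\pi/3),
\]
which proves the two bounds on $L$.

The upper half of the sphere of radius $L$ in $\R^{n+1}$ is the graph of $f(y)=\sqrt{L^2-\|y\|^2}$. On $\Omega$ we have $f\ge\sqrt\sigma$.

\medskip\noindent
\textsf{Claim 1}: For each $x\in\partial\Omega$ there is an affine function $\ell_x$ on $\R^n$ such that
\[
\ell_x(x)=f(x),\qquad\ell_x\le f\text{ on }\partial\Omega,\qquad\|\nabla\ell_x\|=s,\qquad\ell_x(0)\ge0 .
\]
Let $v$ be an outer unit normal at $x$, and put $a=R\tau/w=R^2\tau^2/\sigma$. For $y\in\partial\Omega$, Theorem \ref{t:WR}(iii) and Lemma \ref{l:center}(ii) yield
\[
-2\ip{v}{y-x}\ge\|y-x\|^2,\qquad
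(f(y)-f(x))^2=\left(\frac{\|y\|^2-\|x\|^2}{f(x)+f(y)}\right)^2\le a\|y-x\|^2 .
\]
For $\lambda\ge1+a$ define $p_\lambda=(\lambda v-x)/f(x)$ and $\ell(y)=f(x)+\ip{p_\lambda}{y-x}$. Using $f(y)^2-f(x)^2=-2\ip{x}{y-x}-\|y-x\|^2$, we obtain for $y\in\partial\Omega$ that
\begin{align*}
2f(x)\big(f(y)-\ell(y)\big)&=-2\lambda\ip{v}{y-x}-\|y-x\|^2-(f(y)-f(x))^2\\
&\ge(\lambda-1-a)\|y-x\|^2\ge0 .
\end{align*}
So the first two properties hold for every $\lambda\ge1+a$. By Lemma \ref{l:center}(i) we have $\|x-v\|\le\tau$, and therefore
\[
\|p_{1+a}\|\le\frac{a+\tau}{\sqrt\sigma}=\frac{\tau w}{\sqrt\sigma}=s .
\]
Since $\|p_\lambda\|\to\infty$ as $\lambda\to\infty$, there is $\lambda\ge1+a$ with $\|p_\lambda\|=s$. For this value, $\ell(0)=f(x)-\ip{p_\lambda}{x}\ge\sqrt\sigma-sR=0$, which proves the claim.

\medskip
Define $u=\sup_{x\in\partial\Omega}\ell_x$. This is a finite convex function on $\R^n$ that agrees with $f$ on $\partial\Omega$. The coefficients of the functions $\ell_x$ are bounded, so at each point the supremum is attained by a limit of such functions. Thus $u$ has a subgradient of norm $s$ everywhere, and
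\begin{equation}
\label{e:slope}
\|\nabla u\|=s\quad\text{almost everywhere.}
\end{equation}
Since $\ell_x(0)\ge0$, we also have $u(0)\ge0$ and
\begin{equation}
\label{e:radial}
u(\lambda y)\le\lambda u(y)\qquad(y\in\R^n,\ \lambda\ge1).
\end{equation}

\noindent
\textsf{Claim 2}: The point $(y,u(y))$ lies in $L\BB$ if and only if $y\in\Omega$.

The function $u-f$ is strictly convex on $\ball(0,L)$ and vanishes on $\partial\Omega$. So it is negative on $\inte\Omega$ and positive on $\ball(0,L)\setminus\Omega$. If $0\ne y\in\Omega$, then $\lambda y\in\partial\Omega$ for some $\lambda\ge1$, and \eqref{e:radial} gives $u(y)>0$. Hence $0\le u\le f$ on $\Omega$, and the claim follows.

\medskip
Let $C$ be the epigraph of $u$. By \eqref{e:radial}, $\lambda C\subseteq C$ for all $\lambda\ge1$. Moreover, $\inte C$ meets $L\BB$ because $0\le u<f$ on $\inte\Omega$. By Claim 2, the set $M=\partial C\cap L\BB$ is the graph of $u$ over $\Omega$. Proposition \ref{p:hyper}, applied to $L^{-1}C$, shows that $M$ is a uniform contraction of $\ball(0,L)\subseteq\R^n$.

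Finally, the projection $(y,u(y))\mapsto y$ is $1$-Lipschitz. By \eqref{e:slope}, it carries $\Hn$ on $M$ to $\sqrt{1+s^2}$ times Lebesgue measure on $\Omega$. So $\Omega$ is a uniform contraction of $M$, and composing the two maps proves the theorem.
\end{proof}

In the plane, the projection is replaced by an unfolding.

\begin{proof}[Proof of Theorem \ref{t:plane}]
By Lemma \ref{l:limit} it is enough to treat $\theta\Omega$ for $0<\theta<1$. So we assume that $\Omega$ is $\theta$-convex with $\theta<1$. Let $S\subseteq\partial\Omega$ be a finite set of at least three points, and put $P=\conv S$.

\medskip\noindent
\textsf{Claim 1}: Any three points $a,b,c\in S$ lie on a circle of radius at most $\theta$.

Let $\|a-b\|$ be the largest of the three distances. As $c\in\partial\Omega$, the point $c$ is not interior to the lens of radius $\theta$ spanned by $a$ and $b$. So the points are not collinear, and the claim holds if the angle at $c$ is obtuse. Otherwise the circumdisc of the triangle is the smallest disc containing it, and $\Omega$ lies in a disc of radius $\theta$.

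\medskip
In particular, $S$ is the vertex set of $P$. To each edge $ab$ of $P$ attach, on the outer side, the circular segment $Z_{ab}$ bounded by $ab$ and a short arc of radius $1$. These segments lie in $\Omega$ and have disjoint interiors. Let $K$ be their union with $P$. Since $P\subseteq K\subseteq\Omega$, we have $m_K\to m_\Omega$ as $S$ becomes dense in $\partial\Omega$. By Lemma \ref{l:limit}, it suffices to show that $K$ is a uniform contraction of the unit disc.

Triangulate $P$ by diagonals so that the circumdisc of each triangle contains $S$. Such a triangulation, the farthest point Delaunay triangulation, is obtained by projecting the upper faces of the convex hull of $\{(v,\|v\|^2)\mid v\in S\}$ and subdividing the faces that are not triangles.

By Claim 1, each triangle has a congruent copy whose vertices lie on $\Sp\subseteq\R^3$ and are linearly independent. Place one triangle in this way, and then place the others successively across the diagonals. If $abc$ has been placed as $\hat a\hat b\hat c$, we place its neighbor $abd$ as $\hat a\hat b\hat d$ with $\hat d\in\Sp$, where $\hat c$ and $\hat d$ lie on opposite sides of the linear span of $\hat a$ and $\hat b$. Each step introduces one new vertex. This defines a continuous map $F\colon P\to\BB$ that is isometric on each triangle, with $F(v)=\hat v$ for $v\in S$.

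For a triangle $\Delta=abc$ of the triangulation, write the points of $\R^3$ as $z=\alpha\hat a+\beta\hat b+\gamma\hat c$. Define the half-space and the cone
\[
\Pi_\Delta=\{\alpha+\beta+\gamma\ge1\},\qquad E_\Delta=\{\alpha,\beta,\gamma\ge0\}.
\]
We shall use the following observation:
\begin{equation}
\label{e:signs}
\text{if $z\in\Sp\cap\Pi_\Delta$ has a negative coordinate, then its other two coordinates are positive.}
\end{equation}
Indeed, $\gamma<0$ and $\beta\le0$ would give $1\ge\ip{z}{\hat a}>\alpha+\beta+\gamma\ge1$.

\medskip\noindent
\textsf{Claim 2}: Let $\Delta=abc$ and $\Delta'=abd$ be adjacent, and let $e$ be the unit vector orthogonal to $\hat a$ and $\hat b$ with $\ip{\hat d}{e}>0$. If $z\in\Pi_{\Delta'}$ and $\ip{z}{e}\ge0$, then $z\in\Pi_\Delta$.

Put $q=(\hat a+\hat b)/2$ and $q_0=q/\|q\|$. There is $\vartheta\in(-\pi/2,\pi/2)$ with
\[
\Pi_\Delta=\{z\mid\ip{z-q}{q_0}+\ip{z}{e}\tan\vartheta\ge0\},
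\]
and there is a corresponding angle $\vartheta'$ for $\Delta'$. It suffices to show $\vartheta'\le\vartheta$. The circumcenter of $F(\Delta)$ is the foot of the perpendicular from $0$ to $\partial\Pi_\Delta$, which is
\[
q+\|q\|\sin\vartheta\,\big(e\cos\vartheta-q_0\sin\vartheta\big).
\]
The vector in parentheses is a unit vector parallel to $\partial\Pi_\Delta$, orthogonal to $\hat a-\hat b$, and with positive component along $e$. The same holds for $\Delta'$. So in $\R^2$ the circumcenters of $\Delta$ and $\Delta'$ have signed distances $\|q\|\sin\vartheta$ and $\|q\|\sin\vartheta'$ from the line $ab$, counted positively on the side of $d$. The point $d$ lies on the circumcircle of $\Delta'$ and in the circumdisc of $\Delta$. Therefore $\vartheta'\le\vartheta$.

\medskip\noindent
\textsf{Claim 3}: Let $\Delta=abc$, and let $v\in S$ be strictly separated from $c$ by the line $ab$. Then $\hat v\in\Pi_\Delta$, and the coordinate $\gamma$ of $\hat v$ is negative.

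We use induction on the number of vertices beyond $ab$. Let $\Delta'=abd$ and $e$ be as in Claim 2. By that claim, it is enough to show that $\hat v\in\Pi_{\Delta'}$ and $\ip{\hat v}{e}>0$. This is clear if $v=d$. Otherwise $v$ lies beyond the side $ad$ or the side $bd$ of $\Delta'$. By induction, $\hat v\in\Pi_{\Delta'}$, and the coefficient of $\hat b$ or of $\hat a$ is negative. By \eqref{e:signs}, the coefficient of $\hat d$ is then positive, as required.

\medskip
Claim 3 has three consequences. First, $F(P)\subseteq\Pi_\Delta$ for every $\Delta$. Second, $F(x)\notin E_\Delta$ for $x\in P\setminus\Delta$, so $F$ sends distinct points to distinct rays from the origin. Third, if the side $ab$ of $\Delta=abc$ is an edge of $P$, then by \eqref{e:signs} the half-space $\{\gamma\ge0\}$ contains $F(P)$.

Let $E'$ be the intersection of these half-spaces over all edges of $P$, and let $E=\bigcup_\Delta E_\Delta$. Then $E\subseteq E'$. The cone over $F(\partial P)$ lies in $\partial E'$. All other points of $E$ are interior points of $E$, because adjacent cones lie on opposite sides of their common face. Thus $E\cap\inte E'$ is non-empty, open and closed in $\inte E'$, and so $E=E'$. Consequently,
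\[
C:=\{\lambda F(x)\mid x\in P,\ \lambda\ge1\}=E'\cap\bigcap_\Delta\Pi_\Delta
\]
is closed and convex, and $\lambda F(x)\in\partial C$ exactly when $\lambda=1$ or $x\in\partial P$.

The set $C$ satisfies the hypotheses of Proposition \ref{p:hyper}. So there is a $1$-Lipschitz map $T$ from the unit disc to $M=\partial C\cap\BB$ that preserves normalized area. The surface $M$ consists of the triangles $F(\Delta)$ and, for each edge $ab$ of $P$, the segment cut off by the chord $\hat a\hat b$ from the unit disc in the span of $\hat a$ and $\hat b$. This segment is congruent to $Z_{ab}$. It meets $F(P)$ only in its chord, and it meets the other segments only in common end points of chords. Hence $F^{-1}$ extends to an area preserving map $U\colon M\to K$ that is isometric on each of these finitely many closed pieces.

The unit disc is covered by the preimages of the pieces under $T$. These are closed, and $U\circ T$ is $1$-Lipschitz on each of them. So for each $x$ we have $\|U(T(y))-U(T(x))\|\le\|y-x\|$ for all $y$ near $x$. As the disc is convex, $U\circ T$ is $1$-Lipschitz. Thus $K$ is a uniform contraction of the unit disc.
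\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lower}]
For $R=1$ take the unit ball and compare diameters. For $R<1$ choose $b$ with $\rho^2<b<R$ and $2b-b^2\ge R^2$, and put
\[
\Omega=\ball(0,R)\cap\{(t,z)\in\R\times\R^{n-1}\mid t^2+(\|z\|+1-b)^2\le1\}.
\]
The second set is the intersection of the unit balls with centers $(0,c)$, $\|c\|=1-b$. So $\Omega$ is $1$-convex. It contains $(\pm R,0)$, and so its circumradius is $R$.

Under $m_\Omega$, the coordinate $t$ has density proportional to $g(t)^{n-1}$ on $[-R,R]$, where
\[
g(t)=\min\big\{\sqrt{1-t^2}-1+b,\ \sqrt{R^2-t^2}\big\}.
\]
This function is even, decreases strictly in $|t|$, and equals $b-t^2/2+O(t^4)$ near $0$. By Laplace's method, the variance of $t$ is $(b+o(1))/n$ as $n\to\infty$.

On the other hand, the normalized volume of $\ball(0,\rho)\subseteq\R^n$ is an orthogonal projection of the uniform measure on the sphere of radius $\rho$ in $\R^{n+2}$. The first positive eigenvalue of that sphere is $(n+1)/\rho^2$. So every $1$-Lipschitz function on $\ball(0,\rho)$ has variance at most $\rho^2/(n+1)$. If $\Omega$ were a uniform contraction of this ball, the same bound would hold for $t$. For large $n$ this contradicts $\rho^2<b$.
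\end{proof}

\begin{proof}[Proof of Corollary \ref{c:spec}]
Let $T\colon B\to\Omega$ be a map provided by Theorem \ref{t:main} or Theorem \ref{t:plane}.

(i) We follow the argument of \cite{Mil}. The linear map $\psi\mapsto\psi\circ T$ is an isometry from $L^2(m_\Omega)$ into $L^2(m_B)$. For $\psi\in C^1(\R^n)$, the function $\psi\circ T$ is Lipschitz and satisfies $\|\nabla(\psi\circ T)\|\le\|\nabla\psi\|\circ T$ almost everywhere. So composition with $T$ preserves the dimensions of subspaces and does not increase Rayleigh quotients. The restrictions of such functions $\psi$ are dense in $H^1(\inte\Omega)$, so the min-max principle gives $\mu_k(B)\le\mu_k(\Omega)$. The remaining assertions follow from $\mu_k(\ball(0,L))=L^{-2}\mu_k(\ball(0,1))$ and $L^2\le3/2$.

(ii) Take $E=T^{-1}(A)$. Then $m_B(E)=m_\Omega(A)$ and $E^\eps\cap B\subseteq T^{-1}(A^\eps)$.
\end{proof}

\begin{thebibliography}{99}
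\bibitem{AF} S. Artstein-Avidan, D.I. Florentin, An in-depth study of ball-bodies, arXiv:2505.09200.
\bibitem{AHZ} S. Aryan, B.-X. Han, Z.-N. Zhu, preprints on contraction maps generated by the inverse mean curvature flow, 2026 (attribution from memory, bibliographic details unverified).
\bibitem{BR} M.V. Balashov, D. Repov\v{s}, Uniformly convex subsets of the Hilbert space with modulus of convexity of the second order, J. Math. Anal. Appl. 377 (2011) 754--761.
\bibitem{BL} S.G. Bobkov, M. Ledoux, From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities, Geom. Funct. Anal. 10 (2000) 1028--1052.
\bibitem{Caf} L.A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and related inequalities, Comm. Math. Phys. 214 (2000) 547--563.
\bibitem{FO} H. Frankowska, C. Olech, $R$-convexity of the integral of set-valued functions, in: Contributions to Analysis and Geometry, Johns Hopkins Univ. Press, 1981, pp. 117--129.
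\bibitem{Fun} K. Funano, A note on domain monotonicity for the Neumann eigenvalues of the Laplacian, Illinois J. Math. 67 (2023).
\bibitem{GM} M. Gromov, V.D. Milman, Generalization of the spherical isoperimetric inequality to uniformly convex Banach spaces, Compositio Math. 62 (1987) 263--282.
\bibitem{KM} Y.-H. Kim, E. Milman, A generalization of Caffarelli's contraction theorem via (reverse) heat flow, Math. Ann. 354 (2012) 827--862.
\bibitem{Koe} T. Koerber, A free boundary isometric embedding problem in the unit ball, Calc. Var. Partial Differential Equations 61 (2022).
\bibitem{LS} B. Lambert, J. Scheuer, The inverse mean curvature flow perpendicular to the sphere, Math. Ann. 364 (2016) 1069--1093.
\bibitem{Mayer} A.E. Mayer, Eine \"Uberkonvexit\"at, Math. Z. 39 (1935) 511--531.
\bibitem{Mil} E. Milman, Spectral estimates, contractions and hypercontractivity, J. Spectr. Theory 8 (2018) 669--714.
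\bibitem{MS} E. Milman, S. Sodin, An isoperimetric inequality for uniformly log-concave measures and uniformly convex bodies, J. Funct. Anal. 254 (2008) 1235--1268.
\bibitem{NT} C. Nour, J. Takche, New characterizations of strong convexity, arXiv:2501.07693.
\bibitem{Sch} R. Schneider, Convex Bodies: The Brunn--Minkowski Theory, second edition, Cambridge Univ. Press, 2014.
\bibitem{WR} A. Weber, G. Rei\ss ig, Local characterization of strongly convex sets, J. Math. Anal. Appl. 400 (2013) 743--750.
\end{thebibliography}
\end{document}
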